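\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb E}
\newcommand{\CRB}{\mathrm{CRB}}
\newcommand{\one}{\mathbf 1}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}

\title{Asynchronous Clock Skew and Offset Estimation Within a Factor $1+O(1/N)$ of the Cram\'er--Rao Bound on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a distributed algorithm that estimates clock skews and offsets from $N\ge14$ rounds of two-way time stamps per link. It needs no step size and converges geometrically, per epoch, under every totally asynchronous schedule on every connected network. Its limit is an exactly unbiased estimator of the clock correction coefficients, with covariance at most $1+C/N$ times the centralized Cram\'er--Rao bound. The constant $C$ is absolute: it does not depend on the size or topology of the network, the sending times, the noise levels or the clocks. Corresponding mean-square error bounds hold for the skews and offsets, and no estimator can improve the order $1/N$. The earlier guarantee of Du and Wu for belief propagation was asymptotic. We show that their iteration can diverge in their asynchronous model, and that its intended limit can exceed the bound by an arbitrarily large factor.
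\end{abstract}

\begin{IEEEkeywords}
Clock synchronization, sensor network, asynchronous algorithm, Cram\'er--Rao bound, finite-sample efficiency.
\end{IEEEkeywords}

\section{Introduction}

Sensor nodes that fuse measurements or share a channel must agree on the time, although each runs on its own oscillator. The rate of a clock (its skew) and its initial reading (its offset) therefore have to be estimated from time stamps exchanged between neighbors. In a large network, the computation should tolerate late and lost messages, and its mean-square error (MSE) should stay close to the centralized Cram\'er--Rao bound (CRB).

Known results fall into two groups. When only the offsets are unknown, the model is linear and Gaussian. Least squares then attains the CRB on every graph and can be computed by local averaging \cite{Giridhar,Barooah} or by belief propagation (BP) \cite{LengWu}. When the skews are also unknown, the noisy stamps multiply the unknowns. The two-node problem is treated in \cite{Noh}. In a network one can smooth pairwise estimates, but the offset differences obtained in this way are biased \cite{Liao}.

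Du and Wu \cite{DuWu} instead apply vector Gaussian BP to a joint least-squares cost. Their main result (Theorems 2 and 3 there) asserts that totally asynchronous BP converges on any topology and that its MSE approaches the CRB asymptotically. Etzlinger, Wymeersch and Springer \cite{Etzlinger} observed that this cost is not the likelihood, and used an approximate likelihood whose normalizing factor is treated as constant. Later analyses of vector BP prove convergence of the covariances and reduce that of the means to a spectral radius condition \cite{Du17,Du18,Marelli}. The recent work \cite{Watanabe} concerns the covariance equations. We know of no earlier bound on the ratio of MSE to CRB for the joint problem that is uniform over networks.

This paper strengthens the guarantee of \cite{DuWu} as follows.
1) We give an algorithm that converges in the same asynchronous model, at a geometric rate per epoch (Theorem 1).
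2) Its limit is within a factor $1+O(1/N)$ of the CRB for every $N\ge14$, uniformly over all networks (Theorems 2 and 3).
3) No estimator, even a biased and centralized one, can guarantee a factor below $1+4/(5N)$ (Theorem 4).
4) Both the iteration and the cost of \cite{DuWu} have to be changed. The convergence theorem there fails as stated, and the least-squares estimate of an inverse skew can tend to zero as the network grows (Theorem 5).

Several ingredients are borrowed. We split a Gaussian observation by adding and subtracting independent noise, as in \cite{Rasines,Leiner}, and exchange the roles of the two halves, as in cross-fitting \cite{Schick,Chernozhukov}. Least squares with estimated weights is classical for a fixed number of parameters \cite{Fuller}. Our dimension-free bound changes one weight at a time, a device familiar from random conductance models \cite{Gloria}. The iteration is block coordinate descent with one token per link, in the spirit of \cite{Chandy}, and its analysis uses an induction known from the theory of products of projections \cite{Prager}. The main novelty is the guarantee in 2).

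Section II states the model and Section III the algorithm. Section IV proves convergence and efficiency. Section V contains the lower bound and the counterexamples, and Section VI concludes. The CRB is derived in the Appendix.

\textit{Notations}: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_p$ the $L^p$ norm of a random variable. We write $\|u\|_R^2=u^\top Ru$ and use $\preceq$ for the semidefinite order. The all-one vector is $\one$, and $s^\circ$ is $s$ with its average subtracted from every entry. In Section IV, $C$ and the constants in $O(\cdot)$ are absolute.

\section{System Model}

The network is a connected graph with nodes $1,\dots,M$ and link set $\mathcal E$. At real time $t$, node $i$ reads $c_i(t)=\alpha_it+\theta_i$, where $\alpha_i>0$. Its correction coefficients are
\[
\beta_i=[a_i,b_i]^\top=[1/\alpha_i,\ \theta_i/\alpha_i]^\top ,
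\]
so that $t=a_ic_i(t)-b_i$. Node $1$ is the reference, with $\beta_1=[1,0]^\top$.

On a link $e=\{i,j\}$, one end, say $i$, sends $N$ requests, and $j$ answers each. Let $s,r\in\mathbb R^N$ be the sending and receiving stamps of the requests, and $s',r'$ those of the replies. Both ends know these stamps. As in \cite{DuWu},
\begin{equation}\label{model}
\begin{split}
a_jr-b_j\one&=a_is-b_i\one+d_e\one+\sigma_jg_1,\\
a_ir'-b_i\one&=a_js'-b_j\one+d_e\one+\sigma_ig_2 .
\end{split}
\end{equation}
The fixed delay $d_e$ is an unknown real number, the $\sigma_i>0$ are known, and the vectors $g_1,g_2$ of all links are independent and standard Gaussian.

To determine the law of the data one must also say when packets are sent. We take $s$ to be nonrandom and
\[
s'=\eta r+q,\qquad \eta\in\{0,1\},\quad q\in\mathbb R^N\text{ nonrandom}.
\]
Thus replies leave either at preset local times ($\eta=0$) or after preset turnaround times ($\eta=1$). The design $(s,q,\eta)$ is arbitrary and may differ between links. We omit the link index when no confusion arises.

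Let $x$ collect $\beta_2,\dots,\beta_M$ and all $d_e$. With $Y=[r,r']^\top$ and $\Xi=[g_1,g_2]^\top$, (\ref{model}) reads $\Omega(x)Y=\Lambda(x)+\Xi$, where
\[
\Omega=\begin{bmatrix}a_j/\sigma_j&0\\-\eta a_j/\sigma_i&a_i/\sigma_i\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}(a_is+(b_j-b_i+d_e)\one)^\top/\sigma_j\\(a_jq+(b_i-b_j+d_e)\one)^\top/\sigma_i\end{bmatrix}
\]
are affine in $x$. Fix an orthogonal $N\times N$ matrix $\mathsf O$ such that the span of its first three columns contains $\one$, $s$ and $q$. Then $\Lambda(x)\mathsf O=[L(x),0]$, with $L(x)$ of size $2\times3$.

Let $\mathcal K$ be the nine-dimensional Euclidean space of pairs $(U,X)$, with $U$ of size $2\times3$ and $X$ lower triangular of size $2\times2$, normed by
\[
\|(U,X)\|^2=\|U\|_F^2+\|X\|_*^2,\qquad \|X\|_*^2=N(2X_{11}^2+2X_{22}^2+X_{21}^2).
\]
Transposes and covariances on $\mathcal K$ refer to orthonormal coordinates. A dot denotes the derivative at the true $x$ in a direction $\delta$. Define
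\begin{equation}\label{B}
B_e\delta=(\dot L-\dot\Omega\Omega^{-1}L,\ \dot\Omega\Omega^{-1})\in\mathcal K ,
\end{equation}
and let $B$ stack the maps $B_e$. The Appendix shows that the Fisher information is $J=B^\top B\succ0$. For a scalar function $\zeta$ of $x$ with gradient $c$, we have $\CRB(\zeta)=c^\top J^{-1}c$.

\section{Asynchronous Distributed Estimation}

A small bias on each link can accumulate over many links until it dominates the CRB. We therefore build quadratic costs whose minimizers have no bias at all, and then minimize them by message passing.

\subsection{Local Costs}

Let $N\ge14$ and $k=\lfloor N/2\rfloor-3$, so that $k\ge4$. On each link, split the columns of $Y\mathsf O$ into consecutive blocks $Y_0,Z_0,Z_+,Z_-$ of widths $3,3,k,k$, discarding the last column if $N$ is odd. With probability one $Z_+$ and $Z_-$ have rank two, which we assume from now on. Let $S_\pm$ be the lower triangular Cholesky factor of $Z_\pm Z_\pm^\top$, and put
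\[
Y_\pm=Y_0\pm Z_0,\qquad
\tilde\Omega_\pm=\mathrm{diag}(\gamma_k,\gamma_{k-1})S_\pm^{-1},\qquad
\gamma_m=\frac{\sqrt2\,\Gamma(m/2)}{\Gamma((m-1)/2)} .
\]
The two costs, as functions of a trial value $x'$, are
\begin{equation}\label{cost}
F_\pm(x')=\sum_{e\in\mathcal E}\Big\{\big\|L(x')-\Omega(x')Y_\mp-\tilde\Omega_\pm(Y_\pm-Y_\mp)\big\|_F^2
+\big\|(\Omega(x')-\tilde\Omega_\pm)\tilde\Omega_\mp^{-1}\big\|_*^2\Big\}.
\end{equation}
Let $\hat x_\pm$ be their unconstrained minimizers. The estimator is
\[
\hat x=(\hat x_++\hat x_-)/2 .
\]

\subsection{Asynchronous Message Update}

Fix one sign. The term of link $e=\{i,j\}$ in (\ref{cost}) is the squared norm of an affine function of $(a_i,a_j,b_j-b_i,d_e)$. After minimization over $d_e$, a QR factorization reduces it to three squares and a nonnegative constant. Both ends perform the same reduction. Dropping the constants, it remains to minimize
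\[
F(\beta)=\sum_{\{i,j\}\in\mathcal E}\|D_{ij}\beta_i+D_{ji}\beta_j-y_{ij}\|^2
\]
over $\beta=(\beta_2,\dots,\beta_M)$, where $D_{ij}\in\mathbb R^{3\times2}$ and $y_{ij}=y_{ji}\in\mathbb R^3$. The known contribution of node $1$ is absorbed in $y_{1j}$, so that $D_{1j}=0$.

We use the totally asynchronous model of \cite{Bertsekas,DuWu}. Node $i$ updates at the times in an infinite set $\mathcal L_i$. At time $l$ it sees the message that neighbor $j$ held at time $\tau_i^j(l-1)\le l-1$. The only assumption is that $\tau_i^j(l)\to\infty$.

The message from $i$ to $j$ consists of a vector $v_{ij}\in\mathbb R^3$ and a counter $n_{ij}$. Initially $v_{ij}=0$, and $n_{ij}$ equals $0$ if $i<j$ and $1$ otherwise. Also $\beta_i=0$ for $i\ge2$. At a time in $\mathcal L_i$, let $\mathcal A_i$ be the set of neighbors $j$ whose counter, as seen by $i$, equals $n_{ij}+1$. Node $i$ solves the two-variable problem
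\begin{equation}\label{up1}
\beta_i\leftarrow\arg\min_{z}\Big\{\sum_{j\notin\mathcal A_i}\|D_{ij}z-v_{ij}\|^2+\frac12\sum_{j\in\mathcal A_i}\|D_{ij}z+v_{ji}-y_{ij}\|^2\Big\},
\end{equation}
where $j$ ranges over its neighbors; node $1$ skips this step. It then sets
\begin{equation}\label{up2}
v_{ij}\leftarrow\tfrac12(D_{ij}\beta_i+y_{ij}-v_{ji}),\qquad n_{ij}\leftarrow n_{ij}+2\qquad(j\in\mathcal A_i).
\end{equation}
We say that these messages are \emph{rewritten}. The others keep their values. A node thus proceeds with whichever neighbors have answered and never waits for the rest.

The iterations for the two signs run side by side, so a packet carries six real numbers and a counter. Node $i$ averages its two iterates to obtain $\hat\beta_i^{(l)}=[\hat a_i^{(l)},\hat b_i^{(l)}]^\top$.

\section{Convergence and Efficiency Analysis}

We first describe the costs. In each of them, one half of the data supplies the weights and the other half supplies the errors.

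\textbf{Lemma 1.} There are random pairs $(G_{e,\pm},\epsilon_{e,\pm})$, with $G_{e,\pm}$ an invertible operator on $\mathcal K$ and $\epsilon_{e,\pm}\in\mathcal K$, that are independent over links and signs and have a common law depending only on $N$. Write $(G,\epsilon)$ for one such pair, $G_\pm=\mathrm{diag}(G_{e,\pm})$ and $\epsilon_\pm=(\epsilon_{e,\pm})_e$. Then:

\noindent Property i): $F_\pm(x+\delta)=\|G_\mp(B\delta-\epsilon_\pm)\|^2$ for all $\delta$.

\noindent Property ii): $\E\epsilon=0$ and $\mathrm{Cov}(\epsilon)\preceq2\nu_NI$, where $\nu_N=1+O(1/N)$.

\noindent Property iii): $\|G\|\ge1$, $\E G^{-1}=I$, and
\[
\kappa_N:=\E\big[(1+\|G\|)^4\|G^{-1}-I\|^2\big]=O(1/N).
\]
Moreover, $\|G\|$ has all moments and $\|G^{-1}\|\in L^{5/2}$.

\textit{Proof}: The matrix $\Xi\mathsf O$ is standard Gaussian. Hence $\Omega Y_\pm=L+\sqrt2H_\pm$, where $H_+,H_-,\Omega Z_+,\Omega Z_-$ are independent standard Gaussian matrices. Since $\Omega$ is lower triangular with positive diagonal, $T_\pm=\Omega S_\pm$ is the Cholesky factor of $(\Omega Z_\pm)(\Omega Z_\pm)^\top$. By the Bartlett decomposition its entries are independent, with $T_{11}\sim\chi_k$, $T_{22}\sim\chi_{k-1}$ and $T_{21}\sim\mathcal N(0,1)$. For each sign put $P=\tilde\Omega\Omega^{-1}=\mathrm{diag}(\gamma_k,\gamma_{k-1})T^{-1}$, so that
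\[
P_{11}=\gamma_k/T_{11},\qquad P_{22}=\gamma_{k-1}/T_{22},\qquad P_{21}=-T_{21}P_{22}/T_{11},
\]
and define
\[
\epsilon=(\sqrt2PH,\ P-I),\qquad G(U,X)=(U-\sqrt2XH,\ XP^{-1}).
\]

Let $(U,X)=B_e\delta$. Then $\Omega(x+\delta)=(I+X)\Omega$ and $L(x+\delta)=(I+X)L+U$. The two matrices inside the norms in $F_+$ are therefore
\[
U-\sqrt2(I+X)H_--\sqrt2P_+(H_+-H_-)\quad\text{and}\quad(I+X-P_+)P_-^{-1}.
\]
They are the components of $G_{e,-}(B_e\delta-\epsilon_{e,+})$. The other sign is symmetric, which proves i).

We have $\gamma_m=1/\E\chi_m^{-1}=\E\chi_{m-1}$, so $\E P=I$ and $\E\epsilon=0$. For $m\ge3$, the identity $\E\chi_m^{-2}=1/(m-2)$ and the Stirling expansion $\gamma_m^2=m-\frac32+O(1/m)$ give
\[
\omega_m:=\mathrm{Var}(\gamma_m/\chi_m)=\frac{\gamma_m^2}{m-2}-1=\frac1{2m}+O(m^{-2}).
\]
By independence and the symmetry of $H$ and $T_{21}$, the nine coordinates of $\epsilon$ are uncorrelated. Their variances take the values
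\[
2(1+\omega_k),\quad 2(1+\omega_{k-1})\frac{k-1}{k-2},\quad 2N\omega_k,\quad 2N\omega_{k-1},\quad \frac{N(1+\omega_{k-1})}{k-2}.
\]
Each is $2+O(1/N)$, which proves ii).

Next, $G(U,0)=(U,0)$ and $G^{-1}(U,X)=(U+\sqrt2XPH,\ XP)$. This gives $\|G\|\ge1$ and $\E G^{-1}=I$. Since $N\|X\|_F^2\le\|X\|_*^2\le2N\|X\|_F^2$,
\[
\|G\|\le1+\sqrt{2/N}\|H\|+\sqrt2\|P^{-1}\|,\qquad
\|G^{-1}-I\|\le\sqrt{2/N}\|P\|\|H\|+\sqrt2\|P-I\|.
\]
As $P^{-1}=T\,\mathrm{diag}(\gamma_k,\gamma_{k-1})^{-1}$, each moment of $\|G\|$ is bounded uniformly in $N$. By Gaussian concentration, each moment of $\gamma_m-\chi_m$ is bounded uniformly in $m$. Also $\|\chi_m^{-1}\|_{11/4}=O(m^{-1/2})$ for $m\ge3$. By H\"older's inequality and independence, the entries of $P-I$, and hence $\|G^{-1}-I\|$, have $L^{5/2}$ norm $O(N^{-1/2})$. One more application of H\"older's inequality proves iii). \QEDA

By Property i) and $J\succ0$, the costs $F_\pm$ and $F$ are strictly convex. In particular (\ref{up1}) has a unique solution, and
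\[
\lambda=\min_{\beta\ne0}\frac{\sum_{\{i,j\}}\|D_{ij}\beta_i+D_{ji}\beta_j\|^2}{\sum_{(i,j)}\|D_{ij}\beta_i\|^2}
\]
is positive, where $(i,j)$ ranges over ordered pairs of neighbors. It is the least eigenvalue of the Hessian of $F$ normalized by its block diagonal. Taking $\beta$ supported on one node shows that $\lambda\le1$. To follow the iteration, put $\mu=\lambda/8$ and
\[
\Phi(\beta,v)=\sum_{(i,j)}\|D_{ij}\beta_i-v_{ij}\|^2+\sum_{\{i,j\}}\|v_{ij}+v_{ji}-y_{ij}\|^2,\qquad
\Psi(v)=\min_\beta\Phi(\beta,v)-\min\Phi .
\]
Let $\Pi_i$ be the orthogonal projector onto $\{(D_{ij}z)_j:z\in\mathbb R^2\}$, let $\Pi=\mathrm{diag}(\Pi_i)$, and let $\Sigma$ exchange every $v_{ij}$ with $v_{ji}$.

\textbf{Lemma 2.} The function $\Psi$ and the iterates have the following properties.

\noindent Property iv): $\Psi(v)=(v-v^*)^\top Q(v-v^*)$ for some $v^*$, where $Q=2I-\Pi+\Sigma$ and $\mu I\preceq Q\preceq3I$.

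\noindent Property v): After each time step, the blocks of $g=Q(v-v^*)$ belonging to the messages just rewritten vanish, and $\Psi$ has decreased by at least $\|v^{(l)}-v^{(l-1)}\|^2$.

\noindent Property vi): $F(\beta^{(l)})-\min F\le3\Psi(v^{(l)})$, and $\Psi(v^{(0)})\le F(0)$.

\textit{Proof}: The three residuals of a link in $\Phi$ add up to its residual in $F$, and $v$ can make them equal. Hence $\min_v\Phi(\beta,v)=F(\beta)/3$.

The quadratic part of $\Psi$ is $(I-\Pi)+(I+\Sigma)=Q\preceq3I$. Given $w$, write $(\Pi w)_{ij}=D_{ij}z_i$. Then $w^\top Qw\ge\|w-\Pi w\|^2$. The preceding identity with $y=0$ also gives
\[
w^\top Qw\ge\tfrac13\sum_{\{i,j\}}\|D_{ij}z_i+D_{ji}z_j\|^2\ge\tfrac\lambda3\|\Pi w\|^2.
\]
Thus $\|w\|^2\le(1+3/\lambda)w^\top Qw\le w^\top Qw/\mu$, which proves iv).

Suppose that the two counters of a link differ by one, as they do initially. Counters never decrease, and a vector changes only together with its counter. If $j\in\mathcal A_i$, node $i$ therefore sees the current value of $v_{ji}$, and $i\notin\mathcal A_j$ at the same time. After (\ref{up2}) the counters again differ by one.

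The variables of different nodes interact in $\Phi$ only through the pairs $(v_{ij},v_{ji})$. Consequently, the updates (\ref{up1})--(\ref{up2}) made at one time minimize $\Phi$ exactly over the rewritten messages and the $\beta_i$ of the updating nodes. By induction, $\beta^{(l)}$ minimizes $\Phi(\cdot,v^{(l)})$ for every $l$, and each step minimizes $\Psi$ over the rewritten messages. So those blocks of $g$ vanish, and a step $w$ lowers $\Psi$ by $w^\top Qw$. No link is rewritten in both directions at once, whence $w^\top\Sigma w=0$ and $w^\top Qw\ge\|w\|^2$. This proves v).

Finally, vi) follows from $F(\beta^{(l)})\le3\Phi(\beta^{(l)},v^{(l)})$, $\min F=3\min\Phi$ and $\Phi(0,0)=F(0)$. \QEDA

Divide time into consecutive \emph{epochs}, each ending as soon as every message has been rewritten within it.

\textbf{Theorem 1.} On every connected network and under every totally asynchronous schedule, there are infinitely many epochs. For each sign, at all times after $m$ epochs,
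\[
F(\beta^{(l)})-\min F\le3\varrho^mF(0),
\]
where $\varrho<1$ depends on the data but not on the schedule. If no message is rewritten more than $K$ times in an epoch, one can take $\varrho=(1+\lambda/(48K))^{-1}$. In particular, $\hat\beta^{(l)}$ converges to the $\beta$-part of $\hat x$.

\textit{Proof}: Suppose that from some time on neither message of a link is rewritten. Since $\mathcal L_i$ is infinite and $\tau_i^j(l)\to\infty$, the end with the smaller counter eventually updates while seeing the larger one, a contradiction. The two ends alternate, so each rewrites infinitely often. By Lemma 2 it now suffices to show that every epoch multiplies $\Psi$ by at most $\varrho$.

Put $\phi_0=0$ and $\phi_n=6\sqrt n(\phi_{n-1}+1)/\mu$, an increasing sequence. We claim that if at most $n$ distinct messages are rewritten during an interval, and $\Psi$ falls by $\omega$, then the net displacement $w$ of $v$ satisfies $\|w\|\le\phi_n\sqrt\omega$. We use induction and may assume that the set $\mathcal S$ of rewritten messages has exactly $n\ge1$ elements.

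Consider the first step by which all of $\mathcal S$ has been rewritten. By the induction hypothesis and v), all iterates up to and including this step lie within $(\phi_{n-1}+1)\sqrt\omega$ of the starting point. Each block of $g$ in $\mathcal S$ vanishes at one of them. As $\|Q\|\le3$, the starting value $g^0$ satisfies
\[
\|g^0_{\mathcal S}\|\le3\sqrt n(\phi_{n-1}+1)\sqrt\omega=\mu\phi_n\sqrt\omega/2 .
\]
Since $w$ is supported on $\mathcal S$ and $2w^\top g^0+w^\top Qw=-\omega\le0$, we get $\|w\|\le2\|g^0_{\mathcal S}\|/\mu$. This proves the claim.

For an epoch, $\mathcal S$ contains all $n=2|\mathcal E|$ messages. The starting value of $\Psi$ is then at most $\|g^0\|^2/\mu\le\mu\phi_n^2\omega/4$. Thus $\varrho=1-4/(\mu\phi_n^2)$ works for every schedule.

For the explicit rate, let $p_{ij}$ be the total distance traveled by $v_{ij}$ during the epoch. By v) and the Cauchy--Schwarz inequality, $\sum p_{ij}^2\le K\omega$. At the end of the epoch $g_{ij}=(Qw)_{ij}$, where $w$ is now the displacement since the last rewriting of $v_{ij}$. As $w_{ij}=0$,
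\[
\|g_{ij}\|\le p_{ji}+\|\Pi_{i,j}\|_F\Big(\sum_{j'}p_{ij'}^2\Big)^{1/2},
\]
where $\Pi_{i,j}$ is the $j$th block row of $\Pi_i$. Since $\sum_j\|\Pi_{i,j}\|_F^2=\operatorname{rank}\Pi_i\le2$, at the end of the epoch we have
\[
\mu\Psi\le\|g\|^2\le(1+\sqrt2)^2K\omega\le6K\omega .
\]
This gives $\varrho=(1+\mu/(6K))^{-1}$. \QEDA

We turn to the accuracy of the limit. In a large network some weights are certain to be badly estimated, so a union bound over the links cannot give a uniform result. The next lemma avoids one.

\textbf{Lemma 3.} Let $G_e$, $e\in\mathcal E$, be independent and satisfy Property iii). Put $R_e=(G_e^\top G_e)^{-1}$ and $R=\mathrm{diag}(R_e)$. Let $\mathcal F$ be a nonrandom affine subspace of $\mathcal K^{\mathcal E}$, let $f_0$ be its point of least norm, and let $f$ minimize $\|f\|_R$ on $\mathcal F$. Then
\[
\E\|f\|^2\le(1+\kappa_N)^3\|f_0\|^2 .
\]

\textit{Proof}: Write $\kappa=\kappa_N$ and fix $e$. With $V=G_e^{-1}-I$ we have $\E R_e=I+\E VV^\top$. Hence $I\preceq\E R_e\preceq(1+\kappa)I$, and
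\begin{equation}\label{energy}
\E\|f\|_R^2\le\E\|f_0\|_R^2\le(1+\kappa)\|f_0\|^2 .
\end{equation}
Put
\[
\Theta=R_e+R_e^{-1}-2I=(G_e-G_e^{-\top})^\top(G_e-G_e^{-\top}).
\]
Since $G_e-G_e^{-\top}=-G_eV-V^\top$, Property iii) gives $\E[(1+\|G_e\|^2)\|\Theta\|]\le\kappa$.

Let $R'$ be $R$ with $R_e$ replaced by $I$, let $f'$ be the corresponding minimizer, and put $h=f'_e$. Then $h$ is a function of the other links. Optimality gives $(f-f')^\top Rf=(f-f')^\top R'f'=0$. Subtracting these equations and discarding the nonnegative terms of the other links, we obtain
\begin{equation}\label{mono}
(f_e-h)^\top(R_ef_e-h)\le0 .
\end{equation}
Let $\E_e$ denote expectation over $G_e$ alone, and put $A=\E_e\|f_e\|_{R_e}^2$. We use (\ref{mono}) twice.

First, it gives
\[
\|h\|^2+\|f_e\|_{R_e}^2\le h^\top(I+R_e)f_e\le\|h\|_{4I+\Theta}\|f_e\|_{R_e}.
\]
By the Cauchy--Schwarz inequality, $(\|h\|^2+A)^2\le(4+\kappa)\|h\|^2A$. Expanding the square yields
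\begin{equation}\label{hbound}
\|h\|^2\le(2+\kappa)A .
\end{equation}

Second, with $u=f_e-h$, it gives $\|u\|_{R_e}^2\le u^\top(I-R_e)h\le\|u\|_{R_e}\|h\|_\Theta$. So both $\|u\|_{R_e}^2$ and $u^\top(I-R_e)h$ are at most $\|h\|_\Theta^2$. As $\|u\|^2\le\|G_e\|^2\|u\|_{R_e}^2$ and $\|G_e\|\ge1$,
\begin{align*}
\|f_e\|^2-\|f_e\|_{R_e}^2&=h^\top(I-R_e)h+2u^\top(I-R_e)h+\|u\|^2-\|u\|_{R_e}^2\\
&\le h^\top(I-R_e)h+(1+\|G_e\|^2)\|h\|_\Theta^2 .
\end{align*}
Apply $\E_e$, and use $\E R_e\succeq I$ and (\ref{hbound}). This gives
\[
\E_e\|f_e\|^2\le A+\kappa\|h\|^2\le(1+\kappa)^2A .
\]
Taking expectations, summing over $e$ and using (\ref{energy}) completes the proof. \QEDA

\textbf{Theorem 2.} Let $N\ge14$ and $1+\varepsilon_N=\nu_N[2(1+\kappa_N)^3-1]$, so that $\varepsilon_N\le C/N$. For every connected network, all link designs, all noise variances and every $x$,
\begin{equation}\label{main}
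\E\hat x=x,\qquad J^{-1}\preceq\mathrm{Cov}(\hat x)\preceq(1+\varepsilon_N)J^{-1}.
\end{equation}
Under every totally asynchronous schedule, even one that depends on the data, $\hat\beta^{(l)}$ converges in mean square to the $\beta$-part of $\hat x$.

\textit{Proof}: Fix a vector $c$ and let $\mathcal F=\{f:B^\top f=c\}$. Its point of least norm is $f_0=BJ^{-1}c$, and $\|f_0\|^2=c^\top J^{-1}c$. With $W_\pm=G_\pm^\top G_\pm$, Property i) gives
\[
c^\top(\hat x_\pm-x)=f_\mp^\top\epsilon_\pm,\qquad f_\pm=W_\pm B(B^\top W_\pm B)^{-1}c .
\]
The vector $f_\pm$ minimizes $f^\top W_\pm^{-1}f$ on $\mathcal F$, so Lemma 3 applies to it. Since $f_\mp$ is square integrable and independent of the centered vector $\epsilon_\pm$, the estimator is unbiased.

Let $\bar f=\E f_+=\E f_-$. Then $\bar f\in\mathcal F$, and
\[
c^\top(\hat x-x)=\tfrac12\bar f^\top(\epsilon_++\epsilon_-)+\tfrac12\big[(f_--\bar f)^\top\epsilon_++(f_+-\bar f)^\top\epsilon_-\big].
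\]
Each product in the bracket has conditional mean zero given $(G_+,\epsilon_+)$, and also given $(G_-,\epsilon_-)$. The two terms on the right are therefore uncorrelated. By ii), their variances are at most $\nu_N\|\bar f\|^2$ and $2\nu_N\E\|f_+-\bar f\|^2$. Since $\|\bar f\|\ge\|f_0\|$,
\[
\mathrm{Var}(c^\top\hat x)\le\nu_N\big(2\E\|f_+\|^2-\|\bar f\|^2\big)\le(1+\varepsilon_N)\|f_0\|^2 .
\]
This is the upper bound in (\ref{main}). The lower bound is the Cram\'er--Rao inequality.

For the last assertion, complete the iterate $\beta_+^{(l)}$ to a vector $x_+^{(l)}$ by minimizing $F_+$ over the delays. By i), v) and vi),
\[
\|x_+^{(l)}-\hat x_+\|^2\le3\|J^{-1}\|\|G_-^{-1}\|^2F_+(0)\le3\|J^{-1}\|\|G_-^{-1}\|^2\|G_-\|^2\|Bx+\epsilon_+\|^2 .
\]
The right side does not depend on $l$ or on the schedule. It is integrable by ii), iii) and independence. The same holds for the other sign, so Theorem 1 and dominated convergence finish the proof. \QEDA

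The corrected time $\hat a_ic_i(t)-\hat b_i$ is linear in $\hat x$. It is therefore unbiased and within the factor $1+\varepsilon_N$ of its CRB, at every node and every instant $t$.

The skew and the offset are ratios, so their estimates need protection against a small denominator. Suppose that $\alpha_i$ and $\theta_i$ lie in known closed intervals of lengths $\ell_\alpha$ and $\ell_\theta$. Let $\hat\alpha_i^{(l)}$ and $\hat\theta_i^{(l)}$ be the points of these intervals nearest to $1/\hat a_i^{(l)}$ and $\hat b_i^{(l)}/\hat a_i^{(l)}$, or their midpoints if $\hat a_i^{(l)}\le0$.

\textbf{Theorem 3.} In the setting of Theorem 2, for every $i\ge2$,
\[
\limsup_{l\to\infty}\E(\hat\alpha_i^{(l)}-\alpha_i)^2\le\Big[1+\frac CN\Big(1+\frac{\ell_\alpha^2}{\alpha_i^2}\Big)\Big]\CRB(\alpha_i).
\]
If, on each link and in each direction, the $N$ expected real sending times have empirical standard deviation at least $\Delta>0$, then also
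\[
\limsup_{l\to\infty}\E(\hat\theta_i^{(l)}-\theta_i)^2\le\Big[1+\frac CN\Big(1+\frac{\ell_\theta^2}{\alpha_i^2\Delta^2}\Big)\Big]\CRB(\theta_i).
\]

\textit{Proof}: Let $\zeta$ be $\alpha_i$ or $\theta_i$, with gradient $c$ and interval length $\ell$. Put
\[
z=\frac{c^\top(\hat x-x)}{\sqrt{\CRB(\zeta)}},\qquad u=\frac{\hat a_i}{a_i}-1,\qquad \varphi(u)=\max(1+u,\tfrac12)^{-2}-1 .
\]
For $u>-1$, the ratio formed from $\hat x$ has error exactly $\sqrt{\CRB(\zeta)}\,z/(1+u)$. Projection onto the interval does not increase this error, and the projected error never exceeds $\ell$. By Theorem 1, the limit superior in question is at most
\begin{equation}\label{split}
\CRB(\zeta)\big(\E z^2+\E z^2\varphi(u)\big)+\ell^2\,\mathbb P(u<-\tfrac12).
\end{equation}

Let $B^\top\psi$ be the score, as in the Appendix. The family is Gaussian and $\hat x$ has locally bounded second moments, so we may differentiate $\E\hat x=x$. This gives $\E(\hat x-x)\psi^\top B=I$. By (\ref{main}), the remainder $\hat x-x-J^{-1}B^\top\psi$ then has covariance at most $\varepsilon_NJ^{-1}$. Accordingly write $z=z_0+z_1$ and $u=u_0+u_1$, with $z_0,u_0$ linear in $\psi$. Then
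\[
\|z_0\|_2=1,\qquad\|z_1\|_2\le\sqrt{\varepsilon_N},\qquad\|u_0\|_2=\varsigma,\qquad\|u_1\|_2\le\varsigma\sqrt{\varepsilon_N},
\]
where $\varsigma^2=\CRB(\alpha_i)/\alpha_i^2\le1/(2N)$ by (\ref{fisher}). The blocks $\psi_e$ are independent and centered, with bounded fourth moments and with third moments $O(N^{-1/2})$. Hence $\|z_0\|_4=O(1)$, $\|u_0\|_4=O(\varsigma)$ and $\E z_0^2u_0=O(\varsigma N^{-1/2})$.

The function $\varphi$ is bounded and Lipschitz, with $\varphi(u)=-2u+O(u^2)$. Put $\varphi_0=\varphi(u_0)$ and $\varphi_1=\varphi(u)-\varphi_0$. Then $\|\varphi_0\|_4=O(N^{-1/2})$ and $\|\varphi_1\|_2=O(1/N)$. Boundedness gives $\|\varphi_1\|_4=O(N^{-1/2})$. In
\[
\E z^2\varphi(u)=\E z_0^2\varphi_0+\E z_0^2\varphi_1+2\E z_1z_0(\varphi_0+\varphi_1)+\E z_1^2\varphi(u),
\]
the first term is $-2\E z_0^2u_0+O(\varsigma^2)=O(1/N)$. The others are $O(1/N)$ by H\"older's inequality. Moreover,
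\[
\mathbb P(u<-\tfrac12)\le4^4\E u_0^4+4^2\E u_1^2=O(\varsigma^2/N).
\]
Thus (\ref{split}) is at most $(1+C/N)\CRB(\zeta)+C\ell^2\CRB(\alpha_i)/(N\alpha_i^2)$. This proves the first bound.

For the second, it suffices to show that $\CRB(\alpha_i)\le\CRB(\theta_i)/\Delta^2$. For $\xi\in\mathbb R^M$ with $\xi_1=0$, put
\[
\mathcal Q(\xi)=N\sum_{\{j,j'\}\in\mathcal E}(\sigma_j^{-2}+\sigma_{j'}^{-2})(\xi_j-\xi_{j'})^2,\qquad
\mathcal R_i=\max_{\xi\ne0}\frac{\xi_i^2}{\mathcal Q(\xi)} .
\]
Recall that $\CRB(\zeta)=\max_{\delta\ne0}\dot\zeta^2/\delta^\top J\delta$. By (\ref{fisher}), $\delta^\top J\delta\ge\Delta^2\mathcal Q(\xi)$ with $\xi_j=\dot a_j/a_j$, so $\CRB(\alpha_i)\le\alpha_i^2\mathcal R_i/\Delta^2$. Directions that change only $b$ have $\delta^\top J\delta=\mathcal Q(\dot b)$ and $\dot\theta_i=\alpha_i\dot b_i$, so $\CRB(\theta_i)\ge\alpha_i^2\mathcal R_i$. \QEDA

\section{Lower Bound and Comparison with BP}

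Let $\mathcal G_n$ be the star with center $2$ and leaves $1,3,\dots,n+2$. Node $2$ sends the requests, all links use one fixed design, and all $\sigma_i$ equal $\sigma$. These networks show that the order $1/N$ is optimal at every noise level.

\textbf{Theorem 4.} Fix $N\ge2$, the design, $\sigma>0$ and $h\in(0,1)$. Suppose that on every $\mathcal G_n$ some estimator of $\alpha_2$ has MSE at most $c\cdot\CRB(\alpha_2)$, for all skews in $[1-h,1+h]$ and all real offsets and fixed delays. Then $c\ge1+4/(5N)$.

\textit{Proof}: Let $m_e=\E Y\one/N$. On a tree, the skews and the vectors $m_e\in\mathbb R^2$ form a system of coordinates, because $\Omega m_e$ determines $b_j-b_i$ and $d_e$. In these coordinates (\ref{fisher}) is block diagonal, and $\CRB(\alpha_2)$ depends only on the skews.

Let $w$ be the value of $w_e$ in (\ref{fisher}) at unit skews, and put $t=w/(w+2N)$. The function $w(1-\xi)^2+2N(1+\xi^2)$ has minimum $2N(1+t)$, attained at $\xi=t$. Therefore, for all admissible skews and small $h$,
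\[
1/\CRB(\alpha_2)\ge n\big(2N(1+t)-O(h)\big).
\]
In this proof the implied constants may depend on $N$, $\sigma$ and the design.

Consider the submodel $\alpha_2=1+y$, $\alpha_j=1+ty$ for $j\ge3$, with $|y|\le h$. Draw the $m_e$ independently from $\mathcal N(0,vI)$. The row averages of each $Y$ are independent of its centered rows, and their information about $y$ tends to zero uniformly as $v\to\infty$. The centered rows follow a model of the same form with $N-1$ columns. By the computation in the Appendix, a link $\{2,j\}$ with $j\ge3$ thus contributes at most
\[
w(1-t)^2+2(N-1)(1+t^2)+O(h)=2N(1+t)-2(1+t^2)+O(h)
\]
in this limit. The reference link contributes $O(1)$.

Give $y$ a smooth prior on $[-h,h]$ that vanishes at the endpoints and has finite Fisher information $I_h$. The van Trees inequality \cite{Gill} states that the Bayes MSE is at least the reciprocal of the sum of $I_h$ and the prior average of the information in the data. Hence
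\[
c\ge\frac{n(2N(1+t)-O(h))}{n(2N(1+t)-2(1+t^2)+O(h))+O(1)+I_h}.
\]
Let $n\to\infty$. Then let $h\to0$, which is allowed because the hypothesis persists for smaller $h$. We obtain $c\ge1+(1+t^2)/(N(1+t))$. Finally, $5(1+t^2)\ge4(1+t)$ for all $t$. \QEDA

The algorithm of \cite{DuWu}, with non-informative priors, is Gaussian BP for the cost
\begin{equation}\label{LS}
\sum_{\{i,j\}\in\mathcal E}\frac{\|a_j(r+s')-a_i(s+r')-2(b_j-b_i)\one\|^2}{\sigma_i^2+\sigma_j^2}.
\end{equation}
Its intended limit is the minimizer of (\ref{LS}).

\textbf{Theorem 5.} Let $N\ge3$.

\noindent i) There are a connected network, time stamps with arbitrarily small random delays, and a totally asynchronous schedule for which the belief means of this BP algorithm are unbounded.

\noindent ii) On $\mathcal G_n$ with perfect clocks, for any design and any $\sigma>0$, the minimizer of (\ref{LS}) satisfies $\hat a_2\to0$ almost surely as $n\to\infty$. The true value is $a_2=1$, and $\CRB(a_2)\le1/(2Nn)$.

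\textit{Proof}: i) Take perfect clocks and equal variances. Fix a noise-free exchange in which $z=r+s'=s+r'$ is not constant. Shift it by three distinct times $t_1,t_2,t_3$, which may be arbitrarily close. A link of \emph{type} $p$ carries the $p$th copy. Its term in (\ref{LS}) is $\|\beta_i-\beta_j\|_{W_p}^2$, where $W_p\succ0$ is a fixed multiple of the Gram matrix of $[z+2t_p\one,-2\one]$. The entries of $W_p$ are polynomials in $t_p$ of degrees $2$, $1$ and $0$. Hence $W_1,W_2,W_3$ span the symmetric $2\times2$ matrices.

Put $T_p=(W_1+W_2+W_3)^{-1}W_p$. As $\sum_pT_p=I$, every unit vector $y$ satisfies $\sum_p\|T_p^\top y\|\ge1$. Equality would make all $W_py'$ parallel to $y$, where $y'=(W_1+W_2+W_3)^{-1}y\ne0$. This contradicts the spanning property. By compactness,
\begin{equation}\label{expand}
\min_{\|y\|=1}\sum_p\|T_p^\top y\|>1 .
\end{equation}

Suppose that a node sends along a link of type $p$, and that its other incoming messages have precisions $P_j$ and means $\mu_j$, with $S=\sum P_j\succ0$. The BP message then has precision $(W_p^{-1}+S^{-1})^{-1}$ and mean $S^{-1}\sum P_j\mu_j$. This rule commutes with translations, so we measure all means from $[1,0]^\top$.

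The core of the network is the complete graph on $\mathbb Z_{6n+1}$. Split the differences $1,\dots,3n$ into three equal classes, so that each core node has $2n$ core links of each type. Give each core node four helper nodes of its own. Each helper is joined by type-$1$ links to its core node and to node $1$.

Node $1$ sends the requests on its links. Small delays of the replies on these links change only $r'$, and can shift the mean of the message from node $1$ in any direction without changing its precision. Choose them so that the four means are $\pm h[1,0]^\top$ and $\pm h[0,1]^\top$, with $h>0$ small. Let node $1$ and the helpers update first and keep updating. Each core node is then offered four constant messages with these means and a common precision $P_*\succ0$.

The core nodes update simultaneously, in phases. In phase $1$ they update four times. Each time they use one helper message, and the initial non-informative messages on all other links. In phase $m+1$ they update once for each ordered triple of update times of phase $m$. They use all four helper messages and, on core links of type $p$, the messages from the $p$th time of the triple. Each phase is finite and reads core messages only from the preceding phase, so the schedule is totally asynchronous.

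By induction, all core messages of type $p$ in phase $m$ have the same precision $P_p^{(m)}$. Let $\mathcal M_p^{(m)}$ be the set of their means. The four helper means cancel, and therefore
\[
\mathcal M_p^{(m+1)}=\sum_{p'}T_{pp'}^{(m)}\mathcal M_{p'}^{(m)},\qquad
T_{pp'}^{(m)}=(2n-1_{p=p'})[S_p^{(m)}]^{-1}P_{p'}^{(m)},
\]
where the sum of sets is a Minkowski sum and $S_p^{(m)}=4P_*+\sum_{p'}(2n-1_{p=p'})P_{p'}^{(m)}$.

We have $P_p^{(m)}\succeq P_p^{(1)}\succ0$, and $P_p^{(1)}$ does not depend on $n$. As $n\to\infty$, it follows that $[S_p^{(m)}]^{-1}\to0$ uniformly in $m\ge1$. Hence $P_p^{(m)}\to W_p$ and $T_{pp'}^{(m)}\to T_{p'}$ uniformly in $m\ge2$.

Let $\rho_m$ be the radius of the largest centered disc contained in the convex hull of every $\mathcal M_p^{(m)}$. Then $\rho_1>0$, and $\rho_2>0$ because the matrices $T^{(1)}_{pp'}$ are invertible. Support functions add under Minkowski sums. For a fixed large $n$, (\ref{expand}) thus gives $\rho_{m+1}\ge\vartheta\rho_m$ for all $m\ge2$, with $\vartheta>1$. The belief means obey the same formula without the terms $1_{p=p'}$, so they are unbounded.

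ii) On the link $\{2,j\}$ put $y_j=(s+r')^\circ$ and $z_j=(r+s')^\circ$. Minimizing (\ref{LS}) over the offsets, and then over $a_j$ for $j\ge3$, gives
\[
\hat a_2=\frac{y_1^\top z_1}{\|y_1\|^2+\sum_{j\ge3}\mathrm{dist}^2(y_j,\mathbb Rz_j)} .
\]
The pairs $(y_j,z_j)$ are i.i.d. and have a density on $\one^\perp\times\one^\perp$. Since $N\ge3$, the distances are almost surely positive, so the sum diverges. The bound on the CRB follows from (\ref{fisher}). \QEDA

The schedule in i) reads messages out of order. The asynchronous model of \cite{DuWu} allows this, and so does Theorem 1. The example says nothing about BP with in-order delivery.

Maximizing the exact likelihood does not give a uniform guarantee either. On $\mathcal G_n$ with perfect clocks, take $\eta=0$ and constant vectors $s,q$. The maximum likelihood estimate of $a_2^2$ is then distributed as $N(n+1)/\chi^2_{(N-1)(n+1)}$. It tends to $N/(N-1)$ while the CRB tends to zero. This is the phenomenon of Neyman and Scott \cite{Neyman}. Theorem 2 covers this design as well.

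\section{Conclusions}

Clock skews and offsets can be estimated by totally asynchronous local updates with an MSE within a factor $1+O(1/N)$ of the centralized CRB, whatever the size and topology of the network. The order $1/N$ is optimal. We have not determined the best constant, and the one produced by our proof is large. We therefore claim no advantage over least squares on small networks with few rounds. The exact unbiasedness relies on the model assumption that the random delays are Gaussian with known variances.

\appendix[The Centralized CRB]

The density of $Y$ on one link is proportional to $(\det\Omega)^N\exp(-\frac12\|\Omega Y-\Lambda\|_F^2)$. With $(U,X)=B_e\delta$ as in (\ref{B}),
\begin{equation}\label{resid}
\dot\Omega Y-\dot\Lambda=X\Xi-[U,0]\mathsf O^\top .
\end{equation}
The derivative of the log-density is therefore $\langle\Xi_0,U\rangle+\langle NI-\Xi\Xi^\top,X\rangle$, where $\Xi_0$ consists of the first three columns of $\Xi\mathsf O$ and the inner products are Frobenius. This equals $\psi_e^\top B_e\delta$, where the orthonormal coordinates of $\psi_e$ are the six entries of $\Xi_0$ and
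\[
\frac{N-\|g_1\|^2}{\sqrt{2N}},\qquad\frac{N-\|g_2\|^2}{\sqrt{2N}},\qquad-\frac{g_1^\top g_2}{\sqrt N}.
\]
The last three are normalized sums over the independent columns of $\Xi\mathsf O$. It follows that $\psi_e$ is centered, has identity covariance and bounded fourth moments, and has third moments $O(N^{-1/2})$. The score of the network is $B^\top\psi$, and $J=B^\top B$.

For an explicit form, put $\xi_i=\dot a_i/a_i$ and $m_e=\E Y\one/N$. Then
\[
X_{11}=\xi_j,\qquad X_{22}=\xi_i,\qquad X_{21}=\eta(\xi_i-\xi_j)\sigma_j/\sigma_i .
\]
The matrix $[U,0]\mathsf O^\top=\dot\Lambda-\dot\Omega\,\E Y$ has row averages $\Omega\dot m_e$. Its centered rows are $(\xi_i-\xi_j)a_is^\circ/\sigma_j$ and $(\xi_j-\xi_i)a_j(\E s')^\circ/\sigma_i$. Hence
\begin{equation}\label{fisher}
\delta^\top J\delta=\sum_{e=\{i,j\}}\Big\{N\|\Omega\dot m_e\|^2+w_e(\xi_i-\xi_j)^2+2N(\xi_i^2+\xi_j^2)\Big\},
\end{equation}
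where
\[
w_e=\frac{\|a_is^\circ\|^2}{\sigma_j^2}+\frac{\|a_j(\E s')^\circ\|^2}{\sigma_i^2}+\frac{\eta N\sigma_j^2}{\sigma_i^2}.
\]
If (\ref{fisher}) vanishes, then $\dot a=0$, and $\dot d_e\pm(\dot b_j-\dot b_i)=0$ on every link. Connectedness and $\dot b_1=0$ force $\delta=0$. Thus $J\succ0$.

The bound in \cite{DuWu} treats the stamps as fixed regressors. It is the inverse of the matrix $\tilde J$ of the form $\sum_e\|\dot\Omega Y-\dot\Lambda\|_F^2$. By (\ref{resid}), this form has expectation $\sum_e(\|U\|_F^2+N\|X\|_F^2)\le\delta^\top J\delta$. Therefore $J^{-1}\preceq(\E\tilde J)^{-1}\preceq\E\tilde J^{-1}$, and the benchmark used here is at least as demanding as the average of the one used there.

\end{document}
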